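# Private Model Aggregation by Tukey Depth in Many Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to make a regression private without data bounds is to fit $m$ models on disjoint blocks and privately select a point that lies deep among them. The algorithm of Amin, Joseph, Ribero and Vassilvitskii measures depth along the $d$ coordinate axes, and needs $m$ linear in $d$. We ask how many models are needed when depth is measured along $N$ prescribed directions, such as test points or contrasts between coefficients. For $N\ge 2d^2$, polynomially small $\delta$, and a regularity condition on the models, the answer for the worst set of directions is
$$\Theta\left(\frac{\min\{d,\sqrt{d\log N\log(1/\delta)}\}+\log(1/\delta)}{\varepsilon}\right).$$
Our algorithm runs in polynomial time and uses no bounds on location, scale or conditioning. It is an exponential mechanism in which the minimum over directions is softened, and its privacy follows from Prékopa's theorem on log-concave marginals.

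## 1 Introduction

Subsample-and-aggregate (Nissim et al., 2007) reduces private estimation to privately combining $m$ non-private estimates. Tukey depth suits this task because it needs no prior scale. The two standard versions have different weaknesses. Exact depth controls every linear function of the model, but its mechanism takes exponential time (Brown et al., 2021). Approximate depth, used in the $\mathsf{TukeyEM}$ algorithm of Amin et al. (2023), is fast but examines one coefficient at a time. With correlated features, a point can be central in every coefficient and still make predictions far outside those of all the fitted models.

Both mechanisms use about $d/\varepsilon$ models or more. For example, suppose that the models are evenly spaced along the diagonal. The region of approximate depth at least $i$ has volume $V_i\propto(m+1-2i)^d$, so $V_i/V_{i+j}\ge e^{2dj/m}$. The test in $\mathsf{TukeyEM}$ needs some such ratio to be below $e^{\varepsilon j/2}$, which forces $m>4d/\varepsilon$. Each model needs its own block of data, so $m$ is the factor by which privacy multiplies the minimum sample size.

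An analyst usually wants something between the two depths: accurate predictions at a list of test points, or all pairwise differences of coefficients. This paper determines how many models it takes to be deep along such a list of directions.

### 1.1 Contributions

Let $A$ be a public set of $N$ directions in $\mathbb R^d$. The *$A$-depth* of a point is its Tukey depth computed using only halfspaces with normals in $A$. We call a list of models *regular* if it admits a point of $A$-depth $0.425m$ and, in each direction, two fixed interquantile ranges are within a factor of 10 (Definition 2.3). A sample of $m\ge C\log N$ points from any nondegenerate Gaussian is regular with high probability, even when $m\ll d$. Define
$$M=\frac{\min\{d,\sqrt{d\ln N\ln(1/\delta)}\}+\ln(1/\delta)}{\varepsilon}.$$
Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and $C,c$ denote positive absolute constants.

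**Theorem 1.1.**

1. *For every set $A$ of $N$ directions, the algorithm $\mathsf{SoftTukeyEM}$ is $(\varepsilon,\delta)$-DP and runs in polynomial time. If $m\ge CM$, then on every regular input it returns a point of $A$-depth at least $m/4$ with probability at least $1-\delta$.*
2. *Suppose $N\ge2d^2$ and $\delta\le(\varepsilon/10d)^2$. There is a set $A$ of at most $N$ directions for which any $(\varepsilon,\delta)$-DP algorithm that does this with probability $2/3$ needs $m\ge cM$.*

At fixed privacy parameters, polynomially many directions therefore need only $O(\sqrt{d\log d})$ models. This is asymptotically fewer than $\mathsf{TukeyEM}$ needs for the axes alone. More generally, the algorithm comes within $O(M\log 2\rho)$ of the maximum depth, where $\rho$ is a ratio of interquantile ranges (Theorem 3.6).

The main tool is Lemma 3.4. If the cost function of an exponential mechanism is jointly convex in the output and the private parameters, its Rényi divergences are bounded by the *second* derivative in those parameters. Softening a minimum of $N$ terms makes that derivative proportional to $\log N$. The lemma also gives excess cost $O(\sqrt{d\log N})$ for private piecewise affine minimization, with no dependence on the diameter or the slopes (Corollary A.1).

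The result has three limitations. Regularity is needed for utility, though not for privacy; some assumption is unavoidable over the reals, even for $d=1$ (Bun et al., 2015). We prove the matching lower bound only for $N\ge 2d^2$. Our constants are large, and we report no experiments.

### 1.2 Related Work

Our algorithm keeps the outline of Brown et al. (2021) and Amin et al. (2023): a propose-test-release (PTR) step (Dwork and Lei, 2009), followed by sampling from a deep region. Brown and Zakynthinou (2025) run that mechanism with $N$ random directions, in time roughly $mN^d$. Ben-Eliezer et al. (2022) privately estimate many directional quantiles under distributional assumptions. Beimel et al. (2019) and Afzali et al. (2026) find deep points without regularity on finite grids, from about $d^{2.5}$ records. Our algorithm differs in working with far fewer than $d$ records, and it computes no volumes.

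For subgaussian data, Brown et al. (2023) and Kuditipudi et al. (2023) control all directions in polynomial time with $\tilde O(d)$ samples. Gaucher et al. (2026) show that finite Mahalanobis error is essentially impossible with fewer than $d$ samples. Dagan et al. (2024) go below $d$ for Euclidean error. Theorem 1.1 shows how many directions can be controlled, each at its own unknown scale, below that threshold.

Two generic methods apply to our problem. Composing one-dimensional estimates uses about $\sqrt N$ models. Given a bounded grid, private multiplicative weights (Hardt and Rothblum, 2010) uses about $\sqrt d\log N$ models, times logarithms of the grid size. At $N=2^{\sqrt d}$, all the methods above use at least about $d$ models, whereas $M$ scales as $d^{3/4}$.

Minami et al. (2016) and Gopi et al. (2022) sharpen the analysis of the exponential mechanism using strong convexity in the output, which requires a fixed norm. Lemma 3.4 uses no norm. Our density vanishes at the boundary of its support, as does the bounded noise of Dagan and Kur (2022). The lower bound uses the tracing attack of Dwork et al. (2015) and the group privacy argument of Steinke and Ullman (2016).

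## 2 Preliminaries

The input is a list $B=(\beta_1,\dots,\beta_m)$ of models in $\mathbb R^d$. Two lists are *neighbors* if they differ in one entry. If the models are fitted on disjoint blocks chosen independently of the data, replacing one row produces a neighboring list.

**Definition 2.1** (Dwork et al., 2006)**.** An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal M(B)\in E]\le e^\varepsilon\Pr[\mathcal M(B')\in E]+\delta$ for all neighbors $B,B'$ and events $E$.

For lists differing in at most $r$ entries, this implies the *group privacy* bound $\Pr[\mathcal M(B)\in E]\le e^{r\varepsilon}(\Pr[\mathcal M(B')\in E]+r\delta)$.

A *set of directions* is a finite set $A$ of nonzero vectors that spans $\mathbb R^d$ and satisfies $A=-A$. For $a\in A$, let $z^a_1\ge\dots\ge z^a_m$ be the sorted values $\langle a,\beta_i\rangle$, and let $r_a(x)=|\{i:\langle a,\beta_i\rangle\ge x\}|$.

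**Definition 2.2.** The *$A$-depth* of $y$ is $T_A(y)=\min_{a\in A}r_a(\langle a,y\rangle)$.

Thus $T_A(y)\ge i$ if and only if $\langle a,y\rangle\le z_i^a$ for all $a\in A$. Approximate Tukey depth is the case $A=\{\pm e_1,\dots,\pm e_d\}$.

**Definition 2.3.** Let $t,g$ be integers with $1\le g<t$ and $t+7g\le m$. The *spacing ratio* of $B$ is
$$\rho_{t,g}(B)=\max_{a\in A}\frac{z^a_{t-g}-z^a_{t+7g}}{z^a_{t+2g}-z^a_{t+4g}},$$
taken to be infinite if a denominator is zero. The list is *regular* if $40$ divides $m$ and, for $t=m/4$ and $g=m/40$, some point has $A$-depth at least $t+7g$ and $\rho_{t,g}(B)\le10$.

Evenly spaced values have ratio 4. At these ranks, the Gaussian and Cauchy distributions have ratios of about 4.1 and 4.3.

We use two results from convex geometry.

**Lemma 2.4** (Prékopa, 1973)**.** *If $F:\mathbb R\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex, then $\tau\mapsto\int e^{-F(\tau,y)}\,dy$ is log-concave.*

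**Lemma 2.5** (Dyer et al., 1991; Lovász and Vempala, 2006)**.** *Suppose we are given a membership oracle for a convex body in $\mathbb R^D$, a ball of radius $r$ inside it, and a ball of radius $R$ containing it. Then we can sample a point of the body, within total variation distance $\xi$ of uniform, using $\mathrm{poly}(D,\log(R/r),\log(1/\xi))$ oracle calls and real arithmetic operations.*

Polynomial time means a number of such operations polynomial in $m$, $N$, $d$, $\log(1/\varepsilon\delta)$ and the bit length of the input.

## 3 Main Algorithm

$\mathsf{SoftTukeyEM}$ has a target depth $t$ and a gap $g$, by default $m/4$ and $m/40$. It proceeds in three steps:

1. Privately test that a deep point exists and that no direction is too unevenly spaced.
2. For each direction $a$, compute a cutoff $c_a$ and a scale $s_a$ that change little between neighbors.
3. Sample from the polytope $\{y:\langle a,y\rangle<c_a\text{ for all }a\}$, with density proportional to a power of a soft minimum of the rescaled slacks.

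The cutoffs and scales are never released. The algorithm uses the following public quantities:
$$L=\ln(4/\delta),\qquad p=\lceil\log_2N\rceil,\qquad\lambda=d+\lceil\log_2(4/\delta)\rceil,$$
$$\Lambda=\min\{\lambda,\sqrt{\lambda pL}\},\qquad\eta=1/\lceil2000\Lambda/\varepsilon\rceil,\qquad h=(1+\eta)^g-1.$$
Note that $\lambda\ge\Lambda\ge L$. If $L\ge d$ then $\lambda=O(L)$, and otherwise $\lambda=O(d)$. In both cases $1/\eta=O(M)$.

### 3.1 Applying Propose-Test-Release

Following Amin et al. (2023), we test an explicit 1-sensitive margin.

**Definition 3.1.** For $k\in\{0,\dots,g\}$, the list $B$ is *$k$-good* if some point has $A$-depth at least $t+6g+k$ and
$$(z^a_{t-k}-z^a_{t+6g+k})^2<h\,(z^a_{t+g+k}-z^a_{t+5g-k})^2\quad\text{for all }a\in A.$$
Let $\kappa(B)$ be the largest such $k$, or $-1$ if there is none.

A $k$-good list is also $k'$-good for $0\le k'\le k$. Computing $\kappa$ takes $N$ sorts and at most $g+1$ linear feasibility problems.

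**Lemma 3.2.** *For neighbors $B,B'$, we have $|\kappa(B)-\kappa(B')|\le1$.*

*Proof.* Replacing one model changes each count $r_a(x)$, and hence each depth, by at most 1. The order statistics therefore interlace: $z'_{i+1}\le z_i\le z'_{i-1}$.

Suppose $B$ is $k$-good with $k\ge1$. Passing from $(B,k)$ to $(B',k-1)$ cannot increase the left side of the displayed inequality or decrease its right side. So $B'$ is $(k-1)$-good. The claim follows by symmetry. ∎

### 3.2 Computing Cutoffs and Scales

A single order statistic can jump between neighbors, so we average over a window of ranks. Let $B$ be $0$-good, and define
$$\psi(i)=\max\{0,\min\{i-t,\ t+6g-1-i\}\},\qquad w_a(x)=(1+\eta)^{\psi(r_a(x))}-1.$$
The step function $w_a$ vanishes outside $[z^a_{t+6g},z^a_t]$. It is at least $h$ on $(z^a_{t+5g},z^a_{t+g}]$, an interval of positive length. Let $X_a$ have density proportional to $w_a$, and put
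$$c_a=\mathbb E X_a,\qquad s_a=\mathbb E(c_a-X_a)_+=\tfrac12\mathbb E|X_a-c_a|>0.$$
The bounds on the support give
$$z^a_{t+6g}\le c_a-s_a<c_a\le z^a_t.\tag{1}$$

**Lemma 3.3.** *If $B,B'$ are $0$-good neighbors, then $|c'_a-c_a|\le20\eta s_a$ and $|\ln(s'_a/s_a)|\le20\eta$ for every $a\in A$.*

The proof is a direct calculation, given in Appendix A.1.

### 3.3 Sampling

#### 3.3.1 Privacy From Joint Convexity

The usual analysis of the exponential mechanism bounds the changes in the numerator and in the normalizing constant separately. Under joint convexity, their first-order effects cancel.

**Lemma 3.4.** *Let $F:\mathbb R\times\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be convex and let $\alpha>0$. Suppose $Z(\tau)=\int e^{-F(\tau,y)}dy$ is positive and finite on $[-\alpha,1]$, and let $q_\tau=e^{-F(\tau,\cdot)}/Z(\tau)$. Let $G\subseteq\mathbb R^d$ be measurable. Suppose that for each $y\in G$, the function $F(\cdot,y)$ is finite on $[-\alpha,1]$ and has second derivative at most $v$ there. Then*
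$$\int_G q_0\left(\frac{q_0}{q_1}\right)^{\alpha}\le e^{v\alpha(1+\alpha)/2}.$$

*Proof.* The point $0$ is the average of $1$ and $-\alpha$ with weights $\frac\alpha{1+\alpha}$ and $\frac1{1+\alpha}$. For $y\in G$, the function $F(\tau,y)-v\tau^2/2$ is concave in $\tau$, so
$$(1+\alpha)F(0,y)-\alpha F(1,y)\ge F(-\alpha,y)-v\alpha(1+\alpha)/2.$$
Therefore
$$\int_G\frac{q_0^{1+\alpha}}{q_1^{\alpha}}=\frac{Z(1)^\alpha}{Z(0)^{1+\alpha}}\int_Ge^{-(1+\alpha)F(0,y)+\alpha F(1,y)}dy\le e^{v\alpha(1+\alpha)/2}\cdot\frac{Z(1)^\alpha Z(-\alpha)}{Z(0)^{1+\alpha}}.$$
The last fraction is at most 1 by Lemma 2.4. ∎

For the Gaussian mechanism, the lemma holds with equality.

#### 3.3.2 Softening the Minimum

For a $0$-good list $B$, define the rescaled slacks $u_a(y)=(c_a-\langle a,y\rangle)/s_a$. Let $P$ be the set where all of them are positive. It is bounded because $A$ is symmetric and spans. On $P$, let
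$$H(y)=\Big(\sum_{a\in A}u_a(y)^{-p}\Big)^{-1/p}.$$
Since $N^{1/p}\le2$,
$$\tfrac12\min_au_a\le H\le\min_au_a.\tag{2}$$
Let $Q_B$ be the distribution on $P$ with density proportional to $H^\lambda$.

**Lemma 3.5.** *If $B,B'$ are $0$-good neighbors, then $Q_B(E)\le e^{\varepsilon/2}Q_{B'}(E)+\delta/2$ for every event $E$.*

*Proof.* We first show that samples avoid the boundary. Let $y^*$ have depth at least $t+6g$ in $B$. By (1), $u_a(y^*)\ge1$ for all $a$. On the set $(P+y^*)/2$ every slack is at least $1/2$, so $H\ge1/4$ there by (2).

Let $G=\{y:\min_au_a(y)\ge1/8\}$. On $P\setminus G$ we have $H<1/8$. Hence
$$Q_B(G^c)\le\frac{8^{-\lambda}\operatorname{vol}(P)}{4^{-\lambda}2^{-d}\operatorname{vol}(P)}=2^{d-\lambda}\le\delta/4.\tag{3}$$

Next we connect $B$ to $B'$, interpolating the cutoffs linearly and the scales geometrically. For $\tau\in\mathbb R$, set
$$\varphi_a(\tau,y)=\ln s_a+\tau\ln\frac{s'_a}{s_a}-\ln\big(c_a+\tau(c'_a-c_a)-\langle a,y\rangle\big),\qquad F=\frac\lambda p\ln\sum_ae^{p\varphi_a}.$$
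Here $\varphi_a=+\infty$ when the argument of its last logarithm is not positive. Each $\varphi_a$ is jointly convex in $(\tau,y)$. Log-sum-exp is convex and nondecreasing, so $F$ is jointly convex. In the notation of Lemma 3.4, $q_0$ and $q_1$ are the densities of $Q_B$ and $Q_{B'}$.

Let $\gamma=20\eta\le\varepsilon/(100\Lambda)$. Suppose $y\in G$ and $|\tau|\le1/(16\gamma)$. By Lemma 3.3, the argument of the last logarithm is at least $s_a/16$. It follows that $|\partial_\tau\varphi_a|\le17\gamma$ and $\partial_\tau^2\varphi_a\le(16\gamma)^2$. Writing $\pi$ for the distribution on $A$ proportional to $e^{p\varphi_a}$, we get
$$|\partial_\tau F|\le17\lambda\gamma,\qquad\partial^2_\tau F=\lambda\,\mathbb E_\pi[\partial^2_\tau\varphi_a]+\lambda p\operatorname{Var}_\pi[\partial_\tau\varphi_a]\le600\lambda p\gamma^2.\tag{4}$$
In this range of $\tau$, the normalizer $Z(\tau)$ is positive because $G$ has positive volume. It is finite because $e^{-F(\tau,\cdot)}$ is bounded and has bounded support.

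*Case 1: $\Lambda=\sqrt{\lambda pL}$.* Take $\alpha=4L/\varepsilon$. Since $\Lambda\ge L$, we have $1\le\alpha\le1/(16\gamma)$. By (4), Lemma 3.4 applies with $v=\varepsilon^2/(16L)$, and $v\alpha(1+\alpha)/2\le v\alpha^2=L$. Markov's inequality gives
$$Q_B\big(G\cap\{q_0>e^{\varepsilon/2}q_1\}\big)\le e^{L-\alpha\varepsilon/2}=\delta/4.$$
Together with (3), this proves the claim.

*Case 2: $\Lambda=\lambda$.* By (4), $|F(\pm1,y)-F(0,y)|\le\varepsilon/4$ on $G$. With (3), this gives $Z(-1)\ge e^{-\varepsilon/4}(1-\delta/4)Z(0)$. Lemma 2.4 gives $Z(1)/Z(0)\le Z(0)/Z(-1)$. Combining these bounds, $(1-\delta/4)q_0\le e^{\varepsilon/2}q_1$ on $G$. Integrating over $E\cap G$ and adding (3) proves the claim. ∎

### 3.4 Overall Algorithm

> **Algorithm 1: $\mathsf{SoftTukeyEM}$**
>
> **Input:** models $B$, directions $A$, target depth $t$, gap $g$, privacy parameters $\varepsilon,\delta$.
>
> 1. Sort the projections of $B$ in each direction and compute $\kappa(B)$.
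> 2. If $\kappa(B)=-1$ or $\kappa(B)+\mathsf{Lap}(2/\varepsilon)<2L/\varepsilon$, return $\bot$.
> 3. Compute $c_a$ and $s_a$ for every $a\in A$.
> 4. Return a sample from $Q_B$, drawn to within total variation distance $\delta/8$.

The next theorem, with the default $t,g$ and $\rho=10$, gives part 1 of Theorem 1.1.

**Theorem 3.6.** *For all $t,g$ as in Definition 2.3, $\mathsf{SoftTukeyEM}$ is $(\varepsilon,\delta)$-DP and runs in polynomial time. Every output other than $\bot$ has $A$-depth at least $t$. Suppose that some point has $A$-depth at least $t+7g$, that $\rho_{t,g}(B)\le\rho$, and that $g\ge CM\ln(2\rho)$. Then the output is $\bot$ with probability at most $\delta$.*

*Proof. Privacy.* Suppose first that the sample is exact. If two neighbors are both $0$-good, the noisy test is $\varepsilon/2$-indistinguishable between them by Lemma 3.2. Composing with Lemma 3.5 gives parameters $(\varepsilon,\delta/2)$.

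Otherwise both neighbors have $\kappa\le0$, so each returns $\bot$ with probability at least $1-e^{-L}/2=1-\delta/8$, and the same parameters hold. Approximate sampling adds at most $(1+e^\varepsilon)\delta/8\le\delta/2$.

*Utility.* By (1), every point in the closure of $P$ has depth at least $t$. Choose $C$ so that the hypothesis implies $g\ge4\ln(2\rho)/\eta$. Since $\rho\ge1$,
$$h\ge e^{\eta g/2}-1\ge4\rho^2-1>\rho^2.$$
Thus $\kappa(B)=g\ge4L/\varepsilon$, and the test fails with probability at most $\delta/8$.

*Time.* Steps 1–3 consist of sorting, linear programming, and integrating step functions. All resulting numbers have polynomial bit length.

The function $H$ is concave, being a multiple of a negative power mean of positive affine functions. So the closure of
$$\{(y,x)\in P\times\mathbb R^\lambda:0\le x_j\le H(y)\text{ for all }j\}$$
is a convex body, and its uniform distribution has $y$-marginal $Q_B$. Let $y^*$ be a point of depth at least $t+6g$ found in step 1. The body contains the ball centered at $(y^*,\frac18,\dots,\frac18)$ of radius $\min\{\frac18,\min_as_a/(2\|a\|)\}$. Its diameter is at most exponential in the bit length of the description of $P$ and the scales. Lemma 2.5 now applies. ∎

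For independent models, depth gives accuracy in each direction at that direction's own scale. The proof is in Appendix A.1.

**Corollary 3.7.** *Let the models be i.i.d., and let $\beta^*\in\mathbb R^d$. Suppose that for each $a\in A$ there is an unknown $\sigma_a=\sigma_{-a}>0$ such that $\langle a,\beta_1-\beta^*\rangle/\sigma_a$ has median $0$ and a density lying in $[1/K,K]$ between its quartiles. Take $g=\lceil C_K(M+\sqrt{m\ln N})\rceil$ and $t=\lfloor m/2\rfloor-8g$, for a suitable $C_K$ depending only on $K$. If $m\ge40g$, then with probability at least $0.99-\delta$ the output $y$ satisfies*
$$|\langle a,y-\beta^*\rangle|=O_K\left(\sigma_a\left(\sqrt{\frac{\ln N}m}+\frac Mm\right)\right)\quad\text{for all }a\in A.$$

As an example, take $n$ rows with features $\mathcal N(0,\Sigma)$ and independent label noise $\mathcal N(0,\sigma^2)$, and fit least squares on blocks of $2d$ rows. Then $\langle a,\beta_1-\beta^*\rangle$ is $\sigma\sqrt{a^\top\Sigma^{-1}a/(d+1)}$ times a Student variable with $d+1$ degrees of freedom, so $K$ is an absolute constant. Once $n\ge Cd(M+\ln N)$, the prediction error at every $a\in A$ is
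$$O\left(\sigma\sqrt{a^\top\Sigma^{-1}a}\left(\sqrt{\frac{\ln N}n}+\frac{M\sqrt d}n\right)\right).$$
For $N=\mathrm{poly}(d)$ this requires $\tilde O(d^{3/2}/\varepsilon)$ rows. Algorithms that use the Gaussian rows directly need fewer (Brown et al., 2024). Ours sees only the fitted models, so it applies to any fitting procedure.

## 4 Lower Bound

We now prove part 2 of Theorem 1.1. Let $\ell=\ln(1/\delta)$, and recall that $\sqrt\delta\le\varepsilon/(10d)$. Fix an $(\varepsilon,\delta)$-DP algorithm that returns a point of depth at least $m/4$ with probability $2/3$ on every regular list of $m$ models.

### 4.1 The Cost of an Unknown Location

Let $A$ be any set of directions. Take $m$ evenly spaced points on a line that is orthogonal to no member of $A$. This list is regular, and so are its translates.

Infinitely many translates have pairwise disjoint regions of depth at least $m/4$. On the original list, the algorithm lands in some of these regions with arbitrarily small probability. Group privacy then gives $2/3\le me^{m\varepsilon}\delta$. If $m\le\ell/(4\varepsilon)$, the right side is at most $(\ell/4)e^{-\ell/4}\sqrt\delta/\varepsilon<1/10$. Hence
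$$m>\ell/(4\varepsilon).\tag{5}$$

This proves the theorem when $d$ is bounded by a constant, taking $A$ to be the signed axes. From now on, assume that $d$ is large. We may also assume $m\le d/\varepsilon$, since otherwise (5) finishes the proof.

### 4.2 Directions and Models

Let $D=d-1$ and $b=\min\{D,\lfloor\log_5(N/4d)\rfloor\}$. Since $N\ge2d^2$, we have $b=\Theta(\min\{d,\ln N\})$, and in particular $\ln d=O(b)$.

Split the first $D$ coordinates into $\lceil D/b\rceil$ blocks of size at most $b$. In each block take a $1/2$-net of the unit sphere with at most $5^b$ points. Let $V\subset\mathbb R^D$ be the union of the nets, and set
$$A=\{(\pm v,\pm1):v\in V\}.$$
Then $|A|\le4d\,5^b\le N$. The restriction of any $x\in\mathbb R^D$ to a block has norm at most $2\max_{v\in V}|\langle v,x\rangle|$, so
$$\|x\|^2\le\frac{8D}b\max_{v\in V}\langle v,x\rangle^2.\tag{6}$$

Let $r=\lceil\ell/(8\varepsilon)\rceil$ and $q=\lceil m/r\rceil$. For large $d$ we have $\ell\ge8$, so $r\le\ell/(4\varepsilon)<m$. Thus $qr\le2m$ and $q\le16\varepsilon m/\ell$. Split the $m$ indices into $q$ groups of nearly equal size. Each group has at most $\min\{r,2m/q\}$ members. Write $u(i)$ for the group containing $i$.

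Draw $\mu\sim\mathcal N(0,\nu^2I_D)$ and $\xi_1,\dots,\xi_q\sim\mathcal N(0,I_D)$ independently, with $\nu$ large. Put $x_u=\mu+\xi_u$ and
$$\beta_i=(x_{u(i)},\ \sigma i/m),$$
where $\sigma$ is chosen below. The last coordinate is public and serves to make the list regular.

**Lemma 4.1.** *There is a choice of $\sigma$, and an absolute constant $C_2\ge2$, for which the following holds with probability at least $0.99$. The list is regular, and the first $D$ coordinates $\hat y$ of any point of depth at least $m/4$ satisfy*
$$\|\hat y-\mu\|^2\le R^2:=C_2D\left(\frac1b+\frac1q\right).$$

*Proof.* A standard Gaussian $q\times b$ matrix has operator norm above $\sqrt q+\sqrt b+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). Apply this to every block with $s^2=2\ln(100d)=O(b)$. With probability at least $0.99$, every $v\in V$ satisfies
$$\frac1m\sum_i\langle v,\xi_{u(i)}\rangle^2\le\frac2q\sum_u\langle v,\xi_u\rangle^2\le C_1(1+b/q),$$
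for an absolute constant $C_1\ge1$. Set $\sigma^2=10^9C_1(1+b/q)$. Then for each $v$, at most $m/1000$ indices have $|\langle v,\xi_{u(i)}\rangle|>\sigma/1000$.

Let $y^\circ=(\mu,\ \sigma(m+1)/(2m))$. Without the $\xi_u$, the projections in every direction would be evenly spaced with step $\sigma/m$. The exceptional indices shift ranks by at most $m/1000$, and the other values move by at most $\sigma/1000$. So for $a\in A$ and $m/5\le j\le m/2$,
$$\left|z_j^a-\langle a,y^\circ\rangle-\sigma\,\frac{(m+1)/2-j}m\right|\le\frac\sigma{500}.$$
It follows that $y^\circ$ has depth at least $0.425m$ and that the spacing ratio is at most $0.204/0.046<10$.

If $y$ has depth at least $m/4$, the same estimate and $m\ge40$ give $\langle a,y-y^\circ\rangle\le\sigma/3$ for all $a\in A$. Averaging over the sign of the last coordinate of $a$ gives $|\langle v,\hat y-\mu\rangle|\le\sigma/3$ for all $v\in V$. By (6), $\|\hat y-\mu\|^2\le\sigma^2D/b$. ∎

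### 4.3 Tracing

Let $\hat y$ be the first $D$ coordinates of the algorithm's output, or $0$ if it returns $\bot$. By Lemma 4.1, $\|\hat y-\mu\|\le R$ with probability at least $0.66$. We bound the sum of the statistics $S_u=\langle\hat y-\mu,\xi_u\rangle$ from both sides.

*Accuracy makes the sum large.* Let $\bar x$ be the mean of the $x_u$, and let $\zeta=\sqrt q\,(\bar x-\mu)\sim\mathcal N(0,I_D)$. Then
$$\sum_uS_u=\|\zeta\|^2+\sqrt q\,\langle\hat y-\bar x,\zeta\rangle.$$
The vector $\hat y-\bar x$ is a function of $\bar x$, the residuals $x_u-\bar x$, and the algorithm's coins. The residuals and coins are independent of $(\mu,\zeta)$. As $\nu\to\infty$, the total variation distance between $(\bar x,\zeta)=(\mu+\zeta/\sqrt q,\zeta)$ and the independent pair $(\mu,\zeta)$ tends to zero. So for large $\nu$, we have $\langle\hat y-\bar x,\zeta\rangle\ge-3\|\hat y-\bar x\|$ with probability at least $0.99$.

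For large $d$, we also have $D/2\le\|\zeta\|^2\le2D$ with probability at least $0.99$. On these events, $\|\hat y-\mu\|\le R$ implies $\|\hat y-\bar x\|\le R+\sqrt{2D/q}\le2R$. Thus with probability at least $0.64$,
$$\|\hat y-\mu\|\le R\qquad\text{and}\qquad\sum_uS_u\ge D/2-6\sqrt q\,R.\tag{7}$$

*Privacy makes each term small.* Let $E_u$ be the event that $S_u>2\sqrt\ell\,\|\hat y-\mu\|$. Suppose we replace $\xi_u$ by an independent copy in the algorithm's input. Then $\hat y-\mu$ is independent of $\xi_u$, and $E_u$ has probability at most $e^{-2\ell}=\delta^2$. The replacement changes at most $r$ models, and $e^{r\varepsilon}\le\delta^{-1/4}$. By group privacy,
$$\sum_u\Pr[E_u]\le q\,\delta^{-1/4}(\delta^2+r\delta)\le2qr\sqrt\delta\le4m\sqrt\delta\le0.4.$$

With positive probability, (7) holds and no $E_u$ occurs. Therefore
$$D/2\le6\sqrt q\,R+2q\sqrt\ell\,R\le8q\sqrt\ell\,R.$$
Squaring, substituting for $R$, and using $q\le16\varepsilon m/\ell$ gives
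$$D\le256\,C_2\,\ell\left(\frac{q^2}b+q\right)=O\left(\frac{(\varepsilon m)^2}{b\ell}+\varepsilon m\right).$$
Hence $\varepsilon m=\Omega(\min\{d,\sqrt{db\ell}\})=\Omega(\min\{d,\sqrt{d\ell\ln N}\})$. Together with (5), this gives $m\ge cM$. ∎

## 5 Future Directions

When $N$ is close to $d$, we do not know whether $\log N$ can be replaced by $\log(N/d)$ in the upper bound. Many useful families of directions are infinite, such as all sparse contrasts or all predictions of a polynomial regression. For these, it is natural to ask whether $\log N$ can be replaced by the VC dimension of the corresponding halfspaces. A practical version of $\mathsf{SoftTukeyEM}$ would need sharper constants and a sampler designed for the density $H^\lambda$.

## A Appendix

### A.1 Omitted Proofs

*Proof of Lemma 3.3.* Fix $a$ and drop it from the notation. Let $J=[z_{t+6g},z_t]$, let $W$ be its length, and let $I=z_{t+g}-z_{t+5g}\le W$. Write $U=\int w$ and $U'=\int w'$.

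Since $B$ is $0$-good, $hI^2>W^2$. Also, $w\ge h$ on an interval of length $I$. Hence
$$U\ge hI\ge W,\qquad2sU=\int|x-c|\,w\ge hI^2/4\ge W^2/4.$$
As $c\in J$, it follows that $\int_J|x-c|\,dx\le W^2/2\le4sU$.

If $w'(x)>0$, then $t+1\le r'(x)\le t+6g-2$. So $t\le r(x)\le t+6g-1$, which implies $x\in J$. Since $\psi$ is 1-Lipschitz, we get $|w'-w|\le\eta(w+1)\mathbf 1_J$. Therefore
$$|U'-U|\le2\eta U,\qquad\int|x-c|\,|w'-w|\le6\eta sU.$$
In particular, $U'\ge6U/7$. Using $\int(x-c)w=0$,
$$|c'-c|=\frac1{U'}\left|\int(x-c)(w'-w)\right|\le7\eta s.$$
For the scale,
$$|2s'-2s|\le|c'-c|+\frac1{U'}\left|\int|x-c|\,w'-2sU'\right|\le7\eta s+\frac{6\eta sU+4\eta sU}{U'}\le19\eta s.$$
Thus $|s'/s-1|\le10\eta\le1/2$, which gives $|\ln(s'/s)|\le20\eta$. ∎

*Proof of Corollary 3.7.* By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, every count $r_a(x)$ is within $g/4$ of its expectation, except with probability $2Ne^{-g^2/(8m)}\le0.01$.

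On this event, for $t-g\le i\le t+7g$, the value $z_i^a$ lies between the points with upper tail probabilities $(i+g/2)/m$ and $(i-g/2)/m$. All these probabilities belong to $[\frac12-\frac{10g}m,\frac12]\subseteq[\frac14,\frac12]$. It follows that $z^a_{t+7g}\ge\langle a,\beta^*\rangle$ for all $a$, so $\beta^*$ has depth at least $t+7g$. The density bounds give
$$z^a_{t-g}-z^a_{t+7g}\le\frac{9K\sigma_ag}m,\qquad z^a_{t+2g}-z^a_{t+4g}\ge\frac{\sigma_ag}{Km}.$$
So $\rho_{t,g}(B)\le9K^2$, and Theorem 3.6 applies when $C_K$ is large enough. Its output satisfies
$$\langle a,y-\beta^*\rangle\le z_t^a-\langle a,\beta^*\rangle\le10K\sigma_ag/m$$
for every $a$ in the symmetric set $A$. ∎

### A.2 Piecewise Affine Objectives

Han et al. (2014) study the minimization of $f(y)=\max_{j\le N}(\langle a_j,y\rangle+b_j)$ over a public domain, where $b$ is private and neighbors satisfy $\|b-b'\|_\infty\le\Delta$. This includes the low-sensitivity, scalar-private linear programs of Hsu et al. (2014). Recall that an algorithm is *$\omega$-zCDP* if its Rényi divergence of order $1+\alpha$ between neighbors is at most $(1+\alpha)\omega$ for all $\alpha>0$ (Bun and Steinke, 2016).

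**Corollary A.1.** *Let the domain be a convex body $\mathcal K\subset\mathbb R^d$, and let $N\ge2$. There is an $\omega$-zCDP algorithm whose output $y\in\mathcal K$ satisfies $\mathbb Ef(y)-\min_{\mathcal K}f\le\Delta\sqrt{2d\ln N/\omega}$.*

*Proof.* In this proof, $\lambda$ and $p$ are free positive parameters. Let $f_p(y)=\frac1p\ln\sum_je^{p(\langle a_j,y\rangle+b_j)}$, so that $f\le f_p\le f+(\ln N)/p$. Sample from $\mathcal K$ with density proportional to $e^{-\lambda f_p}$.

Along the line $b+\tau(b'-b)$, the function $\lambda f_p$ is jointly convex and has second $\tau$-derivative at most $\lambda p\Delta^2$. Extend it by $+\infty$ outside $\mathcal K$. Lemma 3.4 with $G=\mathcal K$ gives $\omega$-zCDP for $\omega=\lambda p\Delta^2/2$.

For utility, we use the bound of de Klerk and Laurent (2018): for a convex function $\phi$ on a convex body in $\mathbb R^d$, a sample with density proportional to $e^{-\lambda\phi}$ has $\mathbb E\phi\le\min\phi+d/\lambda$. The expected excess cost is therefore at most $d/\lambda+(\ln N)/p$. Equating the two terms subject to $\lambda p=2\omega/\Delta^2$ gives the claim. ∎
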